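\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{Slicing lexicographic polyhedra: A short proof of the convex hull
theorem for lex-inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conforti, De Santis, Di Summa and Rinaldi described by linear inequalities the
convex hull of the integer points of a unimodular cone that are
lexicographically at least a given one. We prove their theorem by a short
induction, based on one observation: fixing the first variable leaves the same
system in one dimension less, with its right-hand side scaled. This gives
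validity and completeness together, using only the definition of convexity.
We also derive the finite convergence of their cutting plane algorithm and the
known analogue of the theorem for boxes.
\end{abstract}

\section{Introduction}

Lexicographic orderings have been used to make cutting plane methods finite
since the work of Gomory~\cite{gomory}; see also Neto~\cite{neto}. Conforti,
De Santis, Di Summa and Rinaldi~\cite{cddr} used them to solve
\begin{equation}\label{eq:problem}
\min\{cx:x\in S\cap\Z^n\}
\end{equation}
for $c\in\Z^n$ and an arbitrary compact set $S\subseteq\R^n$, given an oracle
for the continuous relaxations. Their cuts come from their main theorem
\cite[Theorem~2.2]{cddr}: inside a unimodular cone, $n$ explicit
\emph{lex-inequalities} cut out the convex hull of the integer points that are
lexicographically at least a given integer point.

In this paper we give a simpler proof of that theorem. We slice the solution
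set of the lex-inequalities along the first coordinate. Between two
consecutive integer levels, the slices are copies of the lower-dimensional
solution set, scaled by a factor that decreases linearly from $1$ to $0$.
Below these levels the slices are empty, and above them they are orthants.
The convex hull can be read off from this picture.

Related descriptions were known earlier for bounded variables. The 0/1 case
goes back to Laurent and Sassano~\cite{ls}. General boxes were treated by
Gupte~\cite{gupte}, by Adams, Belotti and Shen~\cite{abs}, and by Barbato,
Grappe, Lacroix and Pira~\cite{bglp}. As noted in~\cite{cddr}, the theorem for
cones can also be deduced from Gupte's result. Our proof relies on none of
these results, although it shares with Gupte's a telescoping identity for the
coefficients.

Section~\ref{sec:lex} contains the whole proof. In Section~\ref{sec:alg} we
deduce that the algorithm of~\cite{cddr} is finite. Section~\ref{sec:comp}
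compares the proof with earlier ones and adapts it to boxes, and
Section~\ref{sec:conc} contains some final comments.

\section{Lex-inequalities and their slices}\label{sec:lex}

We prove the theorem for the nonnegative orthant. Other unimodular cones then
require only a change of coordinates.

\subsection{Standard basis}

For $x,y\in\R^n$, write $x\succeq y$ if $x=y$ or the first nonzero entry of
$x-y$ is positive. For $a\in\Z^n_+$, let
\[
Q(a):=\conv\{x\in\Z^n_+:x\succeq a\}.
\]
For $k=1,\dots,n$, the \emph{$k$-th lex-inequality} of $a$ is
\begin{equation}\label{eq:lex}
\sum_{i=1}^k d^k_ix_i\ge\sum_{i=1}^k d^k_ia_i,
\qquad\text{where } d^k_k:=1 \text{ and }
d^k_i:=a_k\prod_{j=i+1}^{k-1}(a_j+1)\text{ for } i<k.
\end{equation}
Empty products equal $1$, so $d^k_{k-1}=a_k$. Let $P(a)$ be the convex set of
all $x\in\R^n_+$ that satisfy these $n$ inequalities.

\begin{theorem}[{\cite[Theorem~2.2]{cddr}}]\label{thm:main}
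$P(a)=Q(a)$ for every $a\in\Z^n_+$.
\end{theorem}

\begin{proof}
We use induction on $n$. For $n=1$ both sets are $[a_1,\infty)$. For $n\ge2$,
write $a=(a_1,a')$ and $x=(a_1+t,x')$, with $a',x'\in\R^{n-1}$.

The first lex-inequality says $t\ge0$. For $k\ge2$, adding the equations
$d^k_ia_i=d^k_{i-1}-d^k_i$ $(2\le i<k)$ and $d^k_ka_k=d^k_{k-1}$ gives
$\sum_{i=2}^kd^k_ia_i=d^k_1$. Hence the $k$-th lex-inequality says
\[
\sum_{i=2}^kd^k_ix_i\ \ge\ (1-t)\sum_{i=2}^kd^k_ia_i .
\]
These are the lex-inequalities of $a'$ with their right-hand sides multiplied
by $1-t$. For $t\ge1$ they follow from $x'\ge0$. Thus, by induction,
$x\in P(a)$ if and only if
\begin{equation}\label{eq:slices}
0\le t<1\ \text{ and }\ x'\in(1-t)\,Q(a'),
\qquad\text{or}\qquad t\ge1\ \text{ and }\ x'\ge0.
\end{equation}

Now split the integer points defining $Q(a)$ into those with $x_1=a_1$ and
those with $x_1\ge a_1+1$. The convex hulls of the two parts are
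\[
A:=\{a_1\}\times Q(a')\qquad\text{and}\qquad
B:=[a_1+1,\infty)\times\R^{n-1}_+,
\]
so $Q(a)=\conv(A\cup B)$. By \eqref{eq:slices}, the convex set $P(a)$ contains
$A$ and $B$, and therefore $Q(a)$. Conversely, by \eqref{eq:slices}, every
point of $P(a)\setminus B$ has the form
\[
\bigl(a_1+t,\,(1-t)z\bigr)=(1-t)\,(a_1,z)+t\,(a_1+1,\mathbf0)
\]
with $0\le t<1$ and $z\in Q(a')$, and so lies in $\conv(A\cup B)$.
\end{proof}

As an illustration, the lex-inequalities of $a=(1,1,2)$ are $x_1\ge1$,
$x_1+x_2\ge2$ and $4x_1+2x_2+x_3\ge8$. For $x_1=1+t$, the last two become
$x_2\ge1-t$ and $2x_2+x_3\ge4(1-t)$. This is the system of $a'=(1,2)$ with its
right-hand side scaled by $1-t$.

\subsection{General lattice bases}

Let $c^1,\dots,c^n$ be a lattice basis of $\Z^n$, that is, the rows of an
integer matrix $C$ of determinant $\pm1$. Put $K:=\{x\in\R^n:Cx\ge0\}$, and
write $x\succeq_Cy$ if $Cx\succeq Cy$.

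\begin{proposition}[{\cite[Proposition~2.5]{cddr}}]\label{prop:basis}
Let $a\in K\cap\Z^n$, and let $d^k_i$ be the coefficients in \eqref{eq:lex}
for the vector $Ca$. Then $\conv\{x\in K\cap\Z^n:x\succeq_Ca\}$ is the
solution set of
\[
c^kx\ge0,\qquad \sum_{i=1}^kd^k_i\,c^ix\ge\sum_{i=1}^kd^k_i\,c^ia
\qquad(k=1,\dots,n).
\]
\end{proposition}

\begin{proof}
Since $C\Z^n=\Z^n$, the convex hull is $C^{-1}Q(Ca)$. The solution set is
$C^{-1}P(Ca)$. They coincide by Theorem~\ref{thm:main}.
\end{proof}

\section{Finiteness of the cutting plane algorithm}\label{sec:alg}

For completeness we include the application to \eqref{eq:problem}. Both the
algorithm and the counting argument are from~\cite{cddr}.

Let $S$ be nonempty and compact. Assume that an oracle minimizes linear
functions over the intersection of $S$ with any polyhedron, or reports that
this intersection is empty. Choose a lattice basis such that $c$ is a
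nonnegative multiple of $c^1$. In the coordinates $Cx$ this is the standard
basis, and it suffices to minimize $x_1$. Translate $S$ by an integer vector
so that $\ceil{\min\{x_i:x\in S\}}=0$ for all $i$, and put
$S_0:=S\cap\R^n_+$. Then $S_0$ and $S$ have the same integer points.

If $x\in\R^n_+\setminus\Z^n$ has its first fractional entry in position $k$,
let
\[
x^\uparrow:=(x_1,\dots,x_{k-1},\ceil{x_k},0,\dots,0).
\]
Starting from $T:=S_0$, the algorithm repeats the following steps.
\begin{enumerate}
\item If $T=\emptyset$, report infeasibility and stop.
\item Find the lexicographically smallest point $\bar x$ of $T$ by minimizing
and fixing $x_1,\dots,x_n$ in turn. If $\bar x\in\Z^n$, return it and stop.
\item Let $k$ be the position of the first fractional entry of $\bar x$.
Cut $T$ with the $k$-th lex-inequality of $\bar x^\uparrow$.
\end{enumerate}

\begin{proposition}[{\cite[Proposition~3.2 and Corollary~4.2]{cddr}}]
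Each cut is valid for $S\cap\Z^n$ and violated by the current point $\bar x$.
The algorithm solves \eqref{eq:problem} with at most $|S_0^\uparrow|<\infty$
cuts, where $S_0^\uparrow:=\{x^\uparrow:x\in S_0\setminus\Z^n\}$.
\end{proposition}

\begin{proof}
Consider an execution of step 3 and let $x\in T\cap\Z^n$. The first position
$j$ where $x$ and $\bar x$ differ satisfies $j\le k$ and $x_j>\bar x_j$. If
$j<k$, then $x\succeq\bar x^\uparrow$. If $j=k$, then $x\ge\bar x^\uparrow$
componentwise, and again $x\succeq\bar x^\uparrow$. By
Theorem~\ref{thm:main}, $x$ satisfies the cut. Hence
$T\cap\Z^n=S\cap\Z^n$ throughout, and any answer given in step 1 or 2 is
correct.

The point $\bar x$ violates the new cut by $\ceil{\bar x_k}-\bar x_k>0$ and
satisfies all earlier cuts, so no cut is repeated. The cut is determined by
$\bar x^\uparrow$, because $k$ is the position of its last nonzero entry.
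Thus the points $\bar x^\uparrow$ are distinct elements of $S_0^\uparrow$,
which is a bounded subset of $\Z^n$.
\end{proof}

\section{Comparison with earlier proofs}\label{sec:comp}

The proof in~\cite{cddr} first determines the vertices and the recession cone
of $Q(a)$. It then projects out the \emph{last} variable and relates the
facets of the projection to those of $Q(a)$. After a case distinction, two
claims show that a remaining nontrivial facet contains every vertex, and its
coefficients are found by solving a linear system. Fixing the \emph{first}
variable makes all of these steps unnecessary.

For boxes, Gupte proves validity by one induction
\cite[Proposition~4]{gupte}. He proves completeness separately
\cite[Theorem~2]{gupte}, by analyzing the optimal solutions of a dynamic
program for an arbitrary objective. Barbato et al.~\cite{bglp} project a flow
formulation for the componentwise maximal points and then pass to the
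submissive of the resulting polytope.\footnote{We have examined the arguments
of \cite{cddr} and \cite{gupte} directly. The outline of \cite{bglp} is from
memory, and we cite \cite{abs} for its result only.} The proof of
Theorem~\ref{thm:main} needs no facets, optimal faces or extended
formulations, and no separate argument for validity.

Its ingredients do have precedents. The identity
$\sum_{i=2}^kd^k_ia_i=d^k_1$ is, in other notation,
\cite[Observation~1]{gupte}. Splitting on the most significant variable
underlies the dynamic program in \cite[Proposition~3]{gupte} and is used again
in \cite[Section~4]{gupte}. Scaling a right-hand side by a convex multiplier
is the basic device of Balas' disjunctive programming~\cite{balas}. Our
contribution is to combine these through \eqref{eq:slices}: the multiplier is
$x_1-a_1$ itself, and the lex-inequalities are already in scaled form, so
there is nothing to project.

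The saving does not depend on the absence of upper bounds. To show this, we
derive the description for boxes, which is not needed elsewhere in the paper.
Let $a,u\in\Z^n$ with $0\le a\le u$, and put $J:=\{i:a_i<u_i\}$. Define
$\delta^k_k:=1$ and, for $i<k$,
\[
\delta^k_i:=a_k\prod_{j\in J,\ i<j<k}(a_j+1)\quad\text{if }i\in J,
\qquad \delta^k_i:=0\quad\text{if }i\notin J.
\]
Up to the substitution $x\mapsto u-x$ and a reversal of the indices, the next
statement is the description in \cite[Theorem~2]{gupte}.

\begin{proposition}\label{prop:box}
Let $X:=\{x\in\Z^n:0\le x\le u,\ x\succeq a\}$. Then $\conv X$ is described by
$0\le x\le u$ and the inequalities $\sum_{i=1}^k\delta^k_i(x_i-a_i)\ge0$,
$k=1,\dots,n$.
\end{proposition}

\begin{proof}
Let $P$ be the set of nonnegative solutions of the last $n$ inequalities, and
let $D:=\conv X+\R^n_+$. We show by induction that $P=D$. For $n=1$ both sets
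are $[a_1,\infty)$. For $n\ge2$, let $D'$ be the set defined like $D$ after
deleting the first entries of $a$ and $u$. If $1\notin J$, then both $P$ and
$D$ equal $[a_1,\infty)\times D'$.

If $1\in J$, telescoping over the indices in $J$ gives
$\sum_{i=2}^k\delta^k_ia_i=\delta^k_1$ for $k\ge2$. Thus \eqref{eq:slices},
with $D'$ in place of $Q(a')$, characterizes $P$. As before, this yields
$P=\conv(A\cup B)$, where $A=\{a_1\}\times D'$ and
$B=[a_1+1,\infty)\times\R^{n-1}_+$. We have $A\subseteq D$, and $B\subseteq D$
because $(a_1+1,\mathbf0)\in X$. Hence $P\subseteq D$. Conversely,
$X\subseteq A\cup B$, and $P+\R^n_+=P$ because all $\delta^k_i\ge0$. Hence
$D\subseteq P$.

It remains to show that every $x\in D$ with $x\le u$ lies in $\conv X$. Choose
$w\in\conv X$ with $w\le x$. Setting any given set of coordinates to their
upper bounds is an affine map that sends $X$ into $X$. So $\conv X$ contains
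every corner of the box $[w,u]$, and therefore $x$.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

The proof explains the products in \eqref{eq:lex}. To pass from $Q(a')$ to
$Q(a)$, each lex-inequality of $a'$ is tilted until its hyperplane passes
through $(a_1+1,\mathbf0)$. The new coefficient is therefore the old
right-hand side. Starting from $x_k\ge a_k$ and applying this rule $k-1$ times
produces the $k$-th lex-inequality.

The papers \cite{gupte,bglp} also describe the convex hull of the integer
points of a box that lie lexicographically between two given points. That
two-sided statement is not part of the theorem of~\cite{cddr}, and we have not
treated it here.

\end{document}
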